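# A sharp local-activity threshold for relative covariance approximation on matroid bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance of a weighted random matroid basis can be approximated by the Laplacian of the single-element exchanges at one reference basis. The known relative error bound grows with the total activity of these exchanges. We replace total activity by a local quantity $\delta$, the largest activity of the exchanges meeting one fundamental circuit or cocircuit, and determine its exact threshold. If $\delta<1$, the relative error is at most $20\delta/(1-\delta)^3$ for every matroid, whatever its size, circuit lengths, or weight ratios. If $\delta$ may exceed one by any fixed amount, the Laplacian can underestimate a variance by an arbitrarily large factor, already for transversal matroids. The failure comes from a macroscopic core in a sparse random graph conditioned to have a perfect matching. The boundary case $\delta=1$ is not decided.

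## 1 Introduction

At fixed temperature, a random basis of a large matroid usually differs from the optimal basis in many places. If these differences are sparse, they should behave almost like independent exchanges. Matroid constraints are not local, however. A chain of exchanges can make two distant elements exchangeable, and this matters most in directions of small variance.

Mantis Discovery [15, Theorem 3.1] compares the covariance $C$ with the exchange Laplacian $L$, obtaining $Q^{-2}L\preceq C\preceq QL$, where $Q=\prod_h(1+q_h)$ runs over all exchanges. The same paper gives a size-independent bound for hard-core models in terms of neighborhood activity, and notes that matroids need not have a hard-core representation. We ask whether a local activity condition nevertheless controls $C$ relative to $L$ for every matroid, and how large that activity may be.

There is such a condition, and its threshold is exactly one. Theorem 2.1 proves the comparison below the threshold. Theorem 3.1 shows that no constant works above it.

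**Relation to prior work.** Log-concavity of the basis polynomial [4] gives $C\preceq\operatorname{diag}(\mathbb E\mathbf 1_B)$. This bound is independent of size but is not a relative approximation. Cesari and Colomboni [9] prove sharp normalized covariance bounds for uniform matroids. We know of no earlier local criterion for general matroids.

The comparison uses symmetric basis exchange [8] and the spectral gap of the down-up walk [3]. Lemma 2.3 hides the basis in a random set, an idea taken from domain sparsification [1, 2]. The cancellation between commuting moves in Lemma 2.2 is familiar from the discrete Bochner method [7].

The counterexample uses Karp–Sipser leaf removal [12], the truncated-Poisson description of its core [5], and the matching formula of Bordenave, Lelarge and Salez [6]. It counts each perfectly matchable vertex set once. Counting every matching instead gives the monomer–dimer model, which has no phase transition [10].

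**Relative covariance error.** As in [15], the error of $L$ is $\mathcal E(L,C)=\|C^{-1/2}LC^{-1/2}-I\|_{\mathrm{op}}$, computed on the range of $C$. We abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ to $S+x$ and $S-x$.

## 2 A local bound for matroid bases

Let $\mathcal B$ be the bases of a matroid on a finite set $E$. Given weights $w_x>0$, put
$$p(B)\propto\prod_{x\in B}w_x,\qquad C=\operatorname{Cov}_p(\mathbf 1_B).$$
Loops and coloops do not affect the comparison and are discarded.

Fix a basis $B_0$. Its *exchange graph* $G$ joins $e\in B_0$ to $f\notin B_0$ when $B_0-e+f\in\mathcal B$. The letters $e$ and $f$ refer to these two sides, $\sim$ denotes adjacency, and $N(x)$ is the neighborhood of $x$. For an edge $h=ef$ and an element $x$, set
$$q_h=\frac{w_f}{w_e},\qquad d_h=\mathbf 1_f-\mathbf 1_e,\qquad q(x)=\sum_{h\ni x}q_h,$$
and define
$$L=\sum_h q_hd_hd_h^\top,\qquad \delta=\max_{x\in E}\sum_{y\sim x}q(y).\tag{1}$$
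The last sum is the activity of the exchanges meeting the fundamental circuit or cocircuit of $x$. In particular, $\delta\le s:=\sum_hq_h$.

**Theorem 2.1.** *For every matroid, all positive weights, and every reference basis with $\delta<1$,*
$$\frac{\exp(-\delta)}{1+\delta}\,L\preceq C\preceq\Big(1+\frac{20\delta}{(1-\delta)^3}\Big)L.\tag{2}$$
*Hence $\mathcal E(L,C)\le20\delta/(1-\delta)^3$. The lower comparison holds for every $\delta$.*

The order $\delta$ is optimal, since two parallel elements have error $2\delta+\delta^2$. If $p(B)\propto q^{|B\setminus B_0|}$ and $G$ has maximum degree $\Delta$, then $\delta\le q\Delta^2$, whereas $\log Q$ is proportional to the number of edges.

Encode $B$ by $U=B\triangle B_0$, let $\mathcal F$ be the resulting family, and write $X=U\cap B_0$. With $z_e=1/w_e$, $z_f=w_f$ and $z^U=\prod_{x\in U}z_x$, a set $U\in\mathcal F$ has probability $z^U/Z$, and $q_{ef}=z_ez_f$. We use two exchange properties.

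- **(E1)** If $x\in U\in\mathcal F$, then $U-x-y\in\mathcal F$ for some $y\in U\cap N(x)$.
- **(E2)** If $U\in\mathcal F$ avoids $N(e)$ and $f\sim e$, then $e\notin U$ and $U+e+f\in\mathcal F$.

The first is symmetric exchange between $B$ and $B_0$ [8]. For the second, $B$ meets the fundamental cocircuit of $e$ only in $e$, so $B-e$ and $B_0-e$ span the same hyperplane.

Suppose $\psi\ge0$ depends only on the elements other than $x$ on the side of $x$. The map $U\mapsto(y,U-x-y)$ in (E1) is injective, so
$$\mathbb E[\psi;\,x\in U]\le q(x)\,\mathbb E[\psi;\,x\notin U].\tag{3}$$

Fix a direction $v$. Write $F_v=v^\top\mathbf 1_B$, $a_h=v^\top d_h$, and $\bar a_e=q(e)^{-1}\sum_{f\sim e}q_{ef}a_{ef}$. Then $v^\top Lv=L_0+L_1$, where
$$L_0=\sum_{ef}q_{ef}(a_{ef}-\bar a_e)^2,\qquad L_1=\sum_eq(e)\bar a_e^2.$$
The proof of the theorem combines three lemmas.

**Lemma 2.2.** *With $\eta=\exp(-\delta)/(1+\delta)$,*
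$$\operatorname{Var}F_v\ge\eta(L_0+L_1),\qquad \mathbb E\operatorname{Var}(F_v\mid X)\ge\eta L_0.$$

*Proof.* Let $A_e$ be the indicator of $U\cap N(e)=\varnothing$, and let $\pi_e=\mathbb EA_e$. Applying (3) successively to the neighbors of $e$ gives
$$\pi_e\ge\prod_{f\sim e}(1+q(f))^{-1}\ge\exp(-\delta).$$
For $h=ef$, let $A_h^+$ indicate that $e\in U$ and $U\cap N(e)=\{f\}$, and put $g_h=A_h^+-q_hA_e$. By (E1) and (E2), adding $h$ is a bijection from $\{A_e=1\}$ to $\{A_h^+=1\}$. Thus every function $\phi$ satisfies
$$\mathbb E[g_h\phi]=q_h\,\mathbb E\big[A_e\,(\phi(U\cup h)-\phi(U))\big].\tag{4}$$

Take $\phi=g_{h'}$ with $h'=e'f'$. If $f\not\sim e'$, adding $h$ does not change $g_{h'}$, so $\mathbb E[g_hg_{h'}]=0$. By symmetry, the same holds if $f'\not\sim e$.

Suppose both adjacencies hold and $A_e(U)=1$. Then $f'\notin U$, so $g_{h'}(U)=-q_{h'}A_{e'}(U)$. Also $A_{e'}(U\cup h)=0$. Finally, $A_{h'}^+(U\cup h)=1$ forces $f'=f$ and $U\cap N(e')=\varnothing$, hence $e'\notin U$ and $e'=e$. In this case, therefore,
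$$\mathbb E[g_hg_{h'}]=q_h\pi_e\mathbf 1\{h=h'\}+q_hq_{h'}\mathbb E[A_eA_{e'}].$$
For $g=\sum_hb_hg_h$, use $2|b_hb_{h'}|\le b_h^2+b_{h'}^2$ and $\sum_{h':f'\sim e}q_{h'}\le\delta$ to obtain
$$\mathbb Eg^2\le(1+\delta)S,\qquad S=\sum_{h=ef}q_h\pi_eb_h^2.$$

Choose $b_h=a_h$ or $b_h=a_h-\bar a_e$. In both cases (4) gives $\mathbb Eg=0$ and $\mathbb E[gF_v]=S$. In the second case it also shows that $g$ is orthogonal to every function of $X$. By Cauchy–Schwarz, the respective variances are at least $S/(1+\delta)$. □

The down-up walk on a weighted matroid of rank $r$ has spectral gap at least $1/r$ [3, Theorem 1.1]. Equivalently, every function $F$ on bases satisfies
$$\operatorname{Var}F\le\sum_I\min_m\sum_{x:\,I+x\in\mathcal B}p(I+x)\,(F(I+x)-m)^2,\tag{5}$$
where $I$ ranges over independent sets of size $r-1$. This inequality resamples every element at rate one, which loses a factor of the circuit length in our application. The elements of $B_0$ can be resampled more slowly.

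**Lemma 2.3.** *Put $\gamma_e=q(e)$ on $B_0$ and $\gamma_f=1$ elsewhere. For every $F$,*
$$\operatorname{Var}F+\mathbb E\operatorname{Var}(F\mid X)\le2\mathcal D(F),$$
*where*
$$\mathcal D(F)=\sum_I\min_m\sum_{x:\,I+x\in\mathcal B}\gamma_x\,p(I+x)\,(F(I+x)-m)^2.$$

*Proof.* Form $W\supseteq X$ by adding each $e\in B_0\setminus X$ independently with probability $t_e=q(e)/(1+q(e))$. Let $g=\mathbb E[F\mid W]$, extended arbitrarily to impossible values of $W$. For any $X\subseteq B_0$, let $\phi(X)$ be the mean of $g$ over these additions.

Apply (5) to $\phi$ in the dual matroid, with $m=\phi(I\cap B_0)$, and then apply (3):
$$\operatorname{Var}\phi\le\mathbb E\sum_{e\in X}(\phi(X)-\phi(X-e))^2\le\mathbb E\sum_{e\notin X}q(e)(\phi(X+e)-\phi(X))^2.$$
Given $X$, the indicators $\mathbf 1\{e\in W\}$ for $e\notin X$ are independent. They have variance $t_e(1-t_e)$ and covariance $t_e(\phi(X+e)-\phi(X))$ with $g$. Bessel's inequality bounds the last expectation by $\mathbb E\operatorname{Var}(g\mid X)=\operatorname{Var}g-\operatorname{Var}\phi$. Hence $\operatorname{Var}\phi\le\frac12\operatorname{Var}g$.

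Since $W$ and $B$ are independent given $X$,
$$\operatorname{Var}g=\operatorname{Cov}(g,F)=\operatorname{Cov}(\phi,\mathbb E[F\mid X]).$$
Cauchy–Schwarz now gives $\operatorname{Var}g\le\frac12\operatorname{Var}\mathbb E[F\mid X]$. By the law of total variance, this is
$$\operatorname{Var}F+\mathbb E\operatorname{Var}(F\mid X)\le2\,\mathbb E\operatorname{Var}(F\mid W).$$

Given $W$, the basis has a product-weight law on the contraction by $B_0\setminus W$, with $w_e$ replaced by $t_ew_e$. Apply (5) to this law, using the centers $m$ that are optimal in $\mathcal D(F)$. The pair $(I,x)$ occurs only if $x\in W$ or $x\notin B_0$. Averaged over $W$, its weight is $t_xp(I+x)$ for $x\in B_0$ and $p(I+x)$ otherwise. Since $t_e\le q(e)$, we obtain $\mathbb E\operatorname{Var}(F\mid W)\le\mathcal D(F)$. □

For $T\subseteq E$, let $D(T)=\{e\in T\cap B_0:T-e\in\mathcal F\}$.

**Lemma 2.4.** *For distinct $e,e'\in B_0$,*
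$$\frac1Z\sum_{T:\ e,e'\in D(T)}z^T\le\sum_Pz^P,$$
*where $P$ ranges over paths from $e$ to $e'$ in $G$, and $z^P$ is the product over the vertices of $P$.*

*Proof.* Start with $T_0=T$ and $e_0=e$. Suppose $e_i$ and $e'$ are distinct members of $D(T_i)$. Apply (E1) to $e_i\in T_i-e'$ to obtain $f_{i+1}$. Then apply it to $f_{i+1}\in T_i-e_i$ to obtain $e_{i+1}$. The set $T_{i+1}=T_i-e_i-f_{i+1}$ satisfies $e_{i+1},e'\in D(T_{i+1})$.

The sets shrink, so eventually $e_k=e'$. We have found a path $P\subseteq T$ with $T\setminus P\in\mathcal F$. Now sum $z^T=z^Pz^{T\setminus P}$. □

*Proof of Theorem 2.1.* Lemma 2.2 gives the lower comparison. For the upper one, fix $I$, and write $T=I\triangle B_0$ and $y_e=\sum_{f\sim e}z_f$.

An element $e\in B_0$ completes $I$ exactly when $e\in D(T)$, and its weight in $\mathcal D$ is $y_ez^T/Z$. A completing element $f\notin B_0$ has weight $z_fz^T/Z$, and by (E1) it has a neighbor in $D(T)$. The contribution of $I$ to $\mathcal D(F_v)$ is therefore at most
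$$\frac{z^T}{Z}\min_m\sum_{e\in D(T)}\Big[y_e(v_e-m)^2+\sum_{f\sim e}z_f(v_f-m)^2\Big].$$
With $\tilde v_e=v_e+\bar a_e/2$, the bracket equals
$$\sum_{f\sim e}z_f(a_{ef}-\bar a_e)^2+\tfrac12y_e\bar a_e^2+2y_e(\tilde v_e-m)^2.$$
Because $\sum_{T:\,e\in D(T)}z^T\le z_eZ$, the first two terms contribute at most $L_0+L_1/2$ in total. For the third,
$$\min_m\sum_{e\in D(T)}y_e(\tilde v_e-m)^2\le\sum_{\{e,e'\}\subseteq D(T)}\min(y_e,y_{e'})(\tilde v_e-\tilde v_{e'})^2.$$

For an oriented path $P=e_0f_1e_1\cdots f_ke_k$, put $h_i=e_if_{i+1}$ and $S(P)=\sum_{i<k}a_{h_i}^2+\frac12\bar a_{e_k}^2$. Writing $P^*$ for the reversed path, Cauchy–Schwarz gives
$$(\tilde v_{e_0}-\tilde v_{e_k})^2\le(2k+1)\big(S(P)+S(P^*)\big).$$
By Lemma 2.4, the third terms contribute at most
$$2\sum_{k\ge1}(2k+1)\sum_{P=e_0\cdots e_k}z^Py_{e_k}S(P).$$

Here $z^Py_{e_k}=\sum_{h_k\ni e_k}q_{h_0}\cdots q_{h_k}$, and $q(e_k)\bar a_{e_k}^2\le\sum_{h_k\ni e_k}q_{h_k}a_{h_k}^2$. Fix one $h_i$ and sum over the other exchanges from the two ends inward. Each meets the neighborhood of a specified endpoint of the next, so each sum is at most $\delta$. The inner sum is thus at most $(k+\frac12)\delta^kv^\top Lv$. Since $(2k+1)^2\le9\binom{k+1}2$,
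$$\mathcal D(F_v)\le L_0+\tfrac12L_1+\frac{9\delta}{(1-\delta)^3}\,v^\top Lv.$$
Lemmas 2.2 and 2.3 now yield
$$\operatorname{Var}F_v\le(2-\eta)L_0+L_1+\frac{18\delta}{(1-\delta)^3}\,v^\top Lv.$$
As $\eta\ge1-2\delta$, this proves (2). The error bound follows because $\eta^{-1}\le1+5\delta$ for $\delta\le1$. □

## 3 Where does the comparison fail?

Given a bipartite graph $G$ with one side $B_0$, let $A$ have algebraically independent entries on the edges of $G$ and zeros elsewhere. The matrix $[I\mid A]$ represents a transversal matroid with exchange graph $G$. In this matroid, $U\in\mathcal F$ exactly when $G[U]$ is *matchable*, meaning that it has a perfect matching.

**Theorem 3.1.** *For every $\delta_0>1$ and $\rho<\infty$, there is a weighted transversal matroid whose unique maximum-weight basis has $\delta\le\delta_0$, and for which $v^\top Cv>\rho\,v^\top Lv$ in some direction $v$.*

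Fix $\lambda>1$ and a large integer $\ell$, and put $\alpha=1/\ell$. Define a random graph $\Gamma$ with classes $V_i^-,V_i^+$, indexed cyclically by $i=0,\dots,\ell-1$. The class sizes are independent Poisson variables of mean $\sqrt\lambda\,n$. Edges are independent and are of two kinds:

- *inner edges* join $V_i^-$ to $V_i^+$ with probability $(1-\alpha)/n$;
- *links* join $V_i^-$ to $V_{i+1}^+$ with probability $\alpha/n$.

Call $V_i^-\cup V_i^+$ layer $i$, and let $\bar N=2\ell\sqrt\lambda\,n$ be the expected number of vertices.

Delete the links from $V_{\ell-1}^-$ to $V_0^+$ to obtain the open chain $\Gamma^\circ$. Every perfect matching of $\Gamma^\circ$ uses $J=\sum_ii(|V_i^+|-|V_i^-|)$ links. Set
$$\Phi_n(t)=\log\mathbb E\big[e^{tJ};\ \Gamma^\circ\text{ is matchable}\big].$$
In this section, constants in $O(\cdot)$ depend only on $\lambda$, and $n\to\infty$ with $\ell$ fixed.

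**Proposition 3.2.** *There is $c=c(\lambda)>0$ with the following property. For every sufficiently large $\ell$, there are arbitrarily large $n$ such that, for all $t>0$,*
$$\Phi_n(t)+\Phi_n(-t)-2\Phi_n(0)\ge\big(ct-O(\alpha\log(1/\alpha))\big)n.\tag{6}$$

*Proof of Theorem 3.1.* Let $G_k$ have exactly $k$ vertices in each class and the edge probabilities above. Take $B_0=\bigcup_iV_i^-$ and $z_x=\sqrt\lambda\,n/k$ for all $x$. As $k\to\infty$ with $n$ fixed, degrees and induced-subgraph frequencies concentrate. Choose a deterministic sequence $G_k$ along which all of them have their expected asymptotic values.

The sets $U$ with class sizes $(k_j)$ have total weight at most $\prod_j(\sqrt\lambda\,n)^{k_j}/k_j!$. By dominated convergence, $G_k[U]$ converges in law to $\Gamma$ conditioned to be matchable. Expectations of functions growing at most exponentially in $|U|$ also converge. The same statements hold for the open chains.

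Now use the open chain. Let $v_x=i$ on layer $i$, and multiply $w_x$ by $e^{tv_x}$. This tilts the law by $e^{tJ}$. As $k\to\infty$,
$$v^\top Cv\to\Phi_n''(t),\qquad v^\top Lv\to(1-\alpha)\lambda e^tn,\qquad\limsup\delta\le\lambda e^{|t|}.$$
All exchange activities tend to zero, so (E1) shows that $B_0$ is eventually the unique optimum.

Suppose the theorem fails for $\delta_0$ and $\rho$, and take $\lambda=\sqrt{\delta_0}$. Then $\Phi_n''(t)\le\rho\delta_0n$ for $|t|<\log\lambda$. In that range, the left side of (6) is at most $\rho\delta_0t^2n$. Choosing $t$ small and then $\ell$ large contradicts (6). □

### 3.1 The core of a matchable graph

Let $\mathbb P$ be the law of $\Gamma$, and let $\mathbb Q$ be that law conditioned on matchability. We use the Mecke formula [13]. It evaluates a sum over distinct Poisson vertices by adding fresh vertices and multiplying by their intensities.

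Consider two classes joined with probability $\pi$. For $\psi\ge0$, with sums over pairs from these classes,
$$\mathbb E_{\mathbb Q}\sum_{\substack{xy\in\Gamma\\ \Gamma-x-y\text{ matchable}}}\psi(\Gamma,x,y)=\lambda n^2\pi\,\mathbb E_{\mathbb Q}\,\psi(\Gamma+x+y,x,y),\tag{7}$$
$$\mathbb E_{\mathbb Q}\sum_{\substack{g\in\Gamma\\ \Gamma-g\text{ matchable}}}\psi(\Gamma,g)=\frac{\pi}{1-\pi}\,\mathbb E_{\mathbb Q}\sum_{g\notin\Gamma}\psi(\Gamma+g,g).\tag{8}$$
On the right of (7), $x$ and $y$ are new adjacent vertices with independent edges to $\Gamma$. In (8), only the edge $g$ is deleted or added, and the identity follows by toggling it. Every edge of a matchable graph occurs on the left of (7) or (8).

A *local count* is the number of vertices or edges whose class-labelled neighborhood of a fixed radius has a fixed property. Appendix A proves the following.

**Lemma 3.3.** *Under $\mathbb Q$, the maximum degree is at most $\log n$ with high probability. For fixed $\ell$, every local count has mean at most linear in $n$ and variance $o(n^2)$.*

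Pass to a subsequence along which the countably many local counts used below, divided by $n$, converge in $L^2$ to constants. Call these constants *densities*. Rotations and the reflection $V_i^-\leftrightarrow V_{-i}^+$ preserve $\mathbb Q$ and act transitively on classes. The densities below are therefore the same in every class or layer.

Let $\xi$ be the density of a class. By (7), $\xi\le\lambda$. By (7) and (8), the inner edges of a layer have density at most $\lambda+\lambda^2$, and the links at a class have density at most $\alpha(\lambda+\lambda^2)$. Of two links at one vertex, at least one can be deleted without losing matchability. Another application of (8) therefore shows that vertices with two or more links have density $O(\alpha^2)$.

In any graph, define leaf removal by
$$S_0=\varnothing,\qquad S_{r+1}=\{x:|N(x)\setminus N(S_r)|\le1\}.$$
The sets $S_r$ increase. Let $K_r$ be the complement of $S_r\cup N(S_r)$. If $x\mapsto x'$ is a perfect matching, induction gives
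$$N(S_r)=S_r',\qquad S_{r+1}=\{x:N(x)-x'\subseteq S_r'\}.\tag{9}$$
In particular, a vertex of $S_r$ has the same partner in all perfect matchings, and $\Gamma-K_r$ is matchable.

**Lemma 3.4.** *For every $r$, the density of $K_r$ in each class is at least $\kappa=\log\lambda-1+1/\lambda>0$.*

*Proof.* Let $\sigma_r$ be the density of $S_r$. By (9) and symmetry, it is also the density of $N(S_r)$. Count the vertices of $S_{r+1}$ by their matching edges, using (7).

In $\Gamma+x+y$, the degree bound shows that $xy$ lies on no cycle of length at most $2r+2$, with high probability. On this event, iterating (9) shows that $x\in S_{r+1}$ exactly when all its neighbors in $\Gamma$ lie in $N(S_r(\Gamma))$. The conditional probability of this tends to $e^{\sigma_r-\xi}$, and the corresponding event for $y$ is conditionally independent. Hence
$$\sigma_{r+1}=\lambda e^{\sigma_r-\xi},$$
and $S_{r+1}\cap N(S_{r+1})$ has density $\sigma_{r+1}^2/\lambda$.

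The bounded sequence $\sigma_r$ increases to the least fixed point $\sigma$ of $u\mapsto\lambda e^{u-\xi}$. This map lies above the diagonal on $[0,\sigma)$ and has slope $\sigma$ at $\sigma$. Thus $\sigma\le1$, and $a:=\xi-\sigma=\log(\lambda/\sigma)\ge\log\lambda$. The densities of $K_r$ decrease to
$$\xi-2\sigma+\sigma^2/\lambda=a-\sigma(1-e^{-a})\ge a-1+e^{-a}\ge\kappa.\qquad\square$$

### 3.2 Two ways to match the core

We will match the core once without links and once with many links. The next lemma, proved in Appendix B, shows that either choice leaves few vertices uncovered.

**Lemma 3.5.** *Let $\bar d$ lie in a fixed compact subset of $(2,\infty)$, and let $\beta_0=O(\alpha^2)$ and $\beta_1,\beta_2=O(\alpha)$. Consider bipartite graphs with $k+o(k)$ vertices per side and $\bar dk+o(k)$ edges. On each side, require prescribed sets of $\beta_0k+o(k)$ and $\beta_1k+o(k)$ vertices to have degrees zero and one, and all other vertices to have degree at least two.*

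*Choose such a graph uniformly. From each side, delete a prescribed set of $\beta_2k+o(k)$ vertices of the last kind. For small $\alpha$, with high probability as $k\to\infty$, the remaining graph has a matching that misses $O(\alpha^2)k$ vertices.*

*Proof of Proposition 3.2.* Choose $R$ with $\sigma_{R+1}-\sigma_R\le\alpha^2$, and put $K=K_R$. The *inner degree* of $x\in K$ counts its inner edges within $K$. Call $x$ *regular* if this degree is at least two.

Each vertex of $K\setminus S_{R+1}$ has at least two neighbors in $K$. Together with the link counts, this shows that inner degrees zero and one have densities $O(\alpha^2)$ and $O(\alpha)$.

We need one invariance property. In any graph, changing edges inside $K$ leaves $K$ unchanged if it preserves $\min(2,\deg_Kx)$ for every $x\in K$. Indeed, for $r\le R$ the sets $S_r$ and $N(S_r)$ avoid $K$, and they are unchanged by induction.

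In particular, adding an edge between regular vertices preserves $K$. Call a link *free* if its ends are regular and meet no other link. For small $\alpha$, equation (8) and Lemma 3.4 give two lower bounds:

- free links between consecutive layers have density at least $\alpha\kappa^2/2$;
- inner edges of a layer whose ends both have inner degree at least three have density at least $\kappa^2/2$.

A degree $d\ge3$ satisfies $d-2\ge d/3$. The second bound therefore shows that the limiting mean inner degree in $K$ exceeds two by a constant depending only on $\lambda$. This mean is also at most $(\lambda+\lambda^2)/\kappa$.

In each layer, resample the inner edges within $K$ uniformly, keeping their number and the value of $\min(2,\text{inner degree})$ at each vertex. By the invariance property, this operation preserves the unconditioned law $\mathbb P$.

Apply it to a graph with law $\mathbb Q$. Starting from a perfect matching of $\Gamma-K$, build two matchings of the new graph. For $M_0$, apply Lemma 3.5 to each layer of $K$ with $\beta_2=0$. For $M_1$, take all free links, and apply the lemma after deleting their ends. With high probability, each matching misses $O(\alpha^2\ell)n=O(\alpha)n$ vertices. Removing the links between the last and first layers uncovers $O(\alpha)n$ more. After this removal, $M_1$ has at least $cn$ more links than $M_0$, where $c=\kappa^2/4$.

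Let $\mathcal T$ be the event that $\Gamma^\circ$ has two matchings, each missing at most $j_0=\lceil c_1\alpha n\rceil$ vertices, whose link counts satisfy $J_1-J_0\ge cn$. Here $c_1=c_1(\lambda)$ is a large constant. Since resampling preserves $\mathbb P$,
$$\mathbb P(\mathcal T)\ge\tfrac12\,\mathbb P(\Gamma\text{ is matchable})\ge\tfrac12e^{\Phi_n(0)}.$$

It remains to account for the uncovered vertices. The Mecke formula gives
$$\mathbb E\sum_{\substack{|A|\le j_0\\ \Gamma^\circ-A\text{ matchable}}}e^{tJ(\Gamma^\circ-A)}=e^{\Phi_n(t)}\sum_{j\le j_0}\frac{\bar N^j}{j!}\le e^{\Phi_n(t)}\Big(\frac{e\bar N}{j_0}\Big)^{j_0}.$$
Use this at $t$ for $M_1$ and at $-t$ for $M_0$. By Cauchy–Schwarz,
$$e^{ctn}\,\mathbb P(\mathcal T)^2\le\mathbb E[e^{tJ_1};\mathcal T]\;\mathbb E[e^{-tJ_0};\mathcal T]\le e^{\Phi_n(t)+\Phi_n(-t)}\Big(\frac{e\bar N}{j_0}\Big)^{2j_0}.$$
Since $\bar N/j_0=O(\alpha^{-2})$, taking logarithms proves (6) for large $n$. □

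## 4 Discussion

The quantity $\delta$ is computed from the same exchange tests as $L$. It therefore certifies relative accuracy without sampling or a partition function. Below one, the total weight of alternating paths decays geometrically with their length. Above one, these paths can sustain a core in which the number of links changes at almost no cost in probability.

Spanning trees do not show this failure. For a regular matroid, $p$ is the determinantal measure [14] of the row space of a matrix $[I\mid A]$ with $A_{ef}=\pm\sqrt{q_{ef}}$. Writing $\dot A_{ef}=a_{ef}A_{ef}$, the determinantal variance formula gives, at every activity,
$$v^\top Cv=\|(I+AA^\top)^{-1/2}\dot A\,(I+A^\top A)^{-1/2}\|_F^2\le v^\top Lv.$$

We have not determined whether a uniform bound holds at $\delta=1$, and the factor $20/(1-\delta)^3$ is not optimized. The counterexamples are obtained by a limiting argument that gives no useful bound on their size.

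## A Proof of the concentration lemma

Constants here may depend on $\ell$ and on the radius $r$ of the count. Let $|\Gamma|$ be the number of vertices and $\Delta$ the maximum degree.

The empty graph is matchable and has probability $e^{-\bar N}$. Hence $\mathbb E_{\mathbb Q}e^{|\Gamma|}\le e^{e\bar N}$, and the event $|\Gamma|>3\bar N$ contributes exponentially little to every moment of $|\Gamma|$. Together with (7) and (8), this bounds the means.

A vertex of degree greater than $j$ has $j$ edges outside a given perfect matching. Deleting them preserves matchability, and each edge has odds at most $1/(n-1)$. Thus
$$\mathbb Q(\Delta>j,\ |\Gamma|\le3\bar N)\le\frac{3\bar N}{j!}\Big(\frac{3\bar N}{n-1}\Big)^j.$$
At $j=\lfloor\log n\rfloor$, this is smaller than every inverse power of $n$.

Let $F$ be a local count of $G_k[U]$, where $G_k$ is the cyclic graph constructed in the proof of Theorem 3.1. Deleting a vertex changes $F$ by at most $(\Delta+1)^{r+2}$. If two bases differ by one exchange, then $U$ and $U'$ each exceed $U\cap U'$ by at most two vertices. Hence
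$$(F(U)-F(U'))^2\le\Lambda(U)+\Lambda(U'),\qquad\Lambda=8(\Delta+1)^{2r+4},$$
where $\Delta$ refers to the induced graph.

Writing each minimum in $\mathcal D(F)$ as a sum over pairs, Lemma 2.3 gives
$$\operatorname{Var}F\le2\,\mathbb E\Big[\Lambda\sum_{x\in B}\gamma_x\Big]\le2\,\mathbb E[\Lambda\,(|U|+s)].$$
Let $k\to\infty$, so that $s\to\ell\lambda n$ and the law of $G_k[U]$ tends to $\mathbb Q$. The tail bounds above yield $\operatorname{Var}_{\mathbb Q}F=O(n(\log n)^{2r+4})$. This proves Lemma 3.3. □

## B Proof of the matching lemma

Generate the graph as a uniform sequence of vertex pairs satisfying the degree constraints, conditioned on having no repeated pair, as in [5]. Before this conditioning, the degrees required to be at least two are distributed on each side as independent variables with generating function
$$\phi_0(y)=\frac{e^{\theta y}-1-\theta y}{e^\theta-1-\theta},$$
conditioned on their sum. Choose $\theta$ to match the required mean. It lies in a fixed compact subset of $(0,\infty)$ and has the same limit on both sides.

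By the local limit theorem, the prescribed sum has probability of order $k^{-1/2}$. Chebyshev's inequality then gives convergence of the empirical degree law and its second moment. Given its degrees, the graph is a bipartite configuration model, which is simple with probability bounded away from zero [11]. It therefore suffices to work before conditioning on simplicity.

Deleting the prescribed vertices removes a fraction $\zeta=O(\alpha)$ of the half-edges. The usual exploration of the configuration model shows that the remaining graph converges locally, in probability, to the unimodular Galton–Watson tree with degree generating function
$$\phi(y)=\tilde\phi(\zeta+(1-\zeta)y),\qquad\tilde\phi(y)=\frac{\beta_0+\beta_1y+(1-\beta_0-\beta_1-\beta_2)\phi_0(y)}{1-\beta_2}.$$
Thus $\phi(0)=O(\alpha^2)$ and $\|\phi-\phi_0\|_{C^2[0,1]}=O(\alpha)$.

For graphs with this local limit, the fraction of vertices missed by a maximum matching tends to $\max_{[0,1]}\Psi$ [6, Theorem 2], where
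$$\Psi(y)=\phi(y)+(1-y)\phi'(y)+\phi(\psi(y))-1,\qquad\psi(y)=1-\frac{\phi'(y)}{\phi'(1)}.$$
Differentiation gives $\Psi'(y)=\phi''(y)\,[\psi(\psi(y))-y]$.

Let $\Psi_0$ and $\psi_0$ correspond to $\phi_0$. Then $\Psi_0(0)=\Psi_0(1)=0$. The map $\psi_0\circ\psi_0$ fixes both endpoints, with slope
$$\Big(\frac{\theta/2}{\sinh(\theta/2)}\Big)^2<1$$
at each. Its derivative is proportional to $\exp(\theta y+\theta\psi_0(y))$, which is strictly log-concave. The derivative therefore equals one at most twice, and there is exactly one interior fixed point.

It follows that $\Psi_0$ first decreases and then increases, with $\Psi_0''<0$ at both endpoints. Uniformly in $\theta$,
$$\Psi_0(y)\le-c_2u^2,\qquad u=\min(y,1-y),$$
for some $c_2>0$.

Finally, $\Psi'-\Psi_0'=O(\alpha)$. Both $\Psi(1)=\phi(0)$ and $\Psi(0)=\phi(0)+O(\phi'(0)^2)$ are $O(\alpha^2)$. Integrating from the nearer endpoint gives
$$\Psi(y)\le O(\alpha^2)+O(\alpha)u-c_2u^2\le O(\alpha^2).$$
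This proves Lemma 3.5. □
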